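# Double-Spend Escalation: A Square-Root Limit on Retaliation in Proof-of-Work Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Budish showed that proof-of-work protects a payment only up to the cost of rewriting it, and block rewards refund most of that cost. Moroz, Aronoff, Narula and Parkes argued that the threat of a counterattack removes this limit if the victim has a small reputation cost. We solve the retaliation game when rewards are paid only on the surviving branch, players choose how much to mine, and any number of victims and miners take part. We assume complete information, sequential moves, unlimited capital, finely divisible work, and a coin that repeated attacks drive to zero.

Let $f$ be the fraction of mining costs that a successful attacker does not recover, $ep$ the rewards it orphans, and $r$ the reputation cost. Without retaliation, the largest safe payment is $\frac{f}{1-f}\,ep$. Suppose that both sides pay the same positive premium for hashrate, the orphaned miners join the defense, and the price declines along a convex path. As the decline per attack vanishes, the largest safe payment in the unique equilibrium tends to $\frac{\sqrt f}{1-\sqrt f}\,(ep+r)$. Retaliation therefore replaces $f$ by $\sqrt f$, and Budish's linear limit remains. The law holds within constant factors for every convex path with $f\le 1/8$. For two players with $r=0$, it also holds under small independent random declines.

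## 1 Introduction

A Proof-of-Work (PoW) blockchain treats the branch with the most work as the true history [13]. An attacker who can rent hashrate may pay a victim, collect the goods, and then publish a heavier branch that omits the payment. Such a replacement is called a *reorg*. Budish [4] observed that the attacker earns the block rewards on its own branch. The net cost of a double-spend is therefore small, and large payments cannot be safe unless block rewards are large too.

Moroz et al. [12] proposed a way out: the victim can rent hashrate and reverse the attack. In their Retaliation game, each reorg costs a fixed amount and lowers the price of the coin by a fraction $\gamma$ of its initial value. A payment $v$ is not attacked in equilibrium if the victim's reputation cost $r$ exceeds $\gamma v$. For small $\gamma$, a slight asymmetry protects a very large payment. They ask what happens when there are several victims, and when bystander miners defend their own rewards.

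That game charges each reorg its cost net of block rewards, whether or not the reorg survives. On a real chain, a counterattack orphans the attacker's rewards, and a further attack restores them. Every block that a player mines thus adds to its stake in the next round. We show that this changes the conclusion.

**Our Contributions.** First, we define the *Escalation game*, which adds this accounting to the Retaliation game. It allows any number of attackers, victims and miners, each choosing how much work to buy. With complete information and sequential moves, it has a unique subgame perfect equilibrium up to tie-breaking (Theorem 3.2). The defenders pool their stakes without any contract.

Second, we compute the largest safe payment for finely divisible work. The formula is exact when all orphaned miners take part and successive reorgs recover a weakly falling share of their costs (Theorem 3.4). With equal costs of hashrate and a convex price path, it gives the square-root law stated in the abstract (Theorem 3.5). In that regime a victim needs a reputation cost of about $v/\sqrt f$ to protect a large payment when $f$ is small. The requirement does not vanish with $\gamma$. Theorem 4.1 extends the law to random declines with finitely many values, for two players without reputation costs.

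Third, we identify what restores deterrence. If blocks earn nothing, the threshold $r>\gamma v$ returns, up to the cost of the attack (Proposition 5.1). If the price falls geometrically and the defenders' cost advantage is at least one step of that fall, every payment is safe (Proposition 5.2).

Here is an informal reason for the square root. Count a side's disputed coins and block rewards together as its holdings. A challenger with holdings $X$ is willing to mine until it holds $X/f$. Suppose that challengers fight exactly when the incumbent holds less than $\Lambda$ times as much as they do. A counterattack is itself an attack, so a challenger facing holdings $Y$ must reach $\Lambda Y$ to be left alone. It fights when $\Lambda Y<X/f$. Consistency requires $\Lambda^2=1/f$.

Section 2 records the benchmark without retaliation. Section 3 solves the Escalation game, and Section 4 treats random prices. Section 5 discusses remedies, and Section 6 concludes.

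### 1.1 Related Work

#### 1.1.1 Game-Theoretic Analyses of PoW Systems

Our cost model and our assumption of falling prices come from Moroz et al. [12], who build on Budish [4]. The closest later work is by Aronoff and Ardis [1]. They write down a variant of the Retaliation game whose prize includes accumulated block rewards. They note that its outcome is indeterminate, and turn to a change of protocol. Biais et al. [3] showed that rewards on a branch give miners a vested interest in it. Vorick [16] argued informally that counterattacks do not deter. Newman [14] points out that an attacker who profits from a price fall may attack despite retaliation, whereas our attackers have no such motive. None of these works derives a safety threshold for retaliation with rewards at stake.

Gans and Halaburda [8] refine the cost of an unopposed attack. Budish, Lewis-Pye and Roughgarden [5] study which protocols can penalize attackers, and Leshno, Pass and Shi [11] obtain security by changing the protocol. We keep the heaviest-chain rule.

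#### 1.1.2 Standard Game-Theoretic Models

The Escalation game is a dollar auction between teams in which the winners recover part of their bids. Our backward induction adapts the arguments of O'Neill [15], Leininger [10] and Dekel, Jackson and Wolinsky [6] for dollar auctions, and of Harris and Vickers [9] for races. Pooling within a team works as in the sequential provision of a threshold public good [7]. Reimbursement of the winner is familiar from static models of litigation [2]. In our game the reimbursement compounds across rounds, and this produces the square root.

## 2 Majority Attack Without Retaliation

We use the following quantities from [12].

- $v>0$ is the value of the disputed payments and $p>0$ is the block reward, both in dollars at the pre-attack price.
- $e>0$ is the number of honest blocks that the attack must replace.
- $(1+\kappa)p$ is the cost of renting one block's worth of work, where $\kappa\ge0$.
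- $\Delta\in(0,1)$ is the fraction by which the first reorg lowers the price.

The *friction* is the share of its costs that a successful attacker does not recover:
$$f=1-\frac{1-\Delta}{1+\kappa}=\frac{\kappa+\Delta}{1+\kappa}.$$
An unopposed attacker mines just over $e$ blocks. It profits when $(1-\Delta)(v+ep)>(1+\kappa)ep$, that is, when
$$v>\frac{f}{1-f}\,ep. \tag{1}$$

## 3 The Escalation Game

### 3.1 Model

There are two finite *camps*, the attackers and the defenders, each with its own branch.

- Player $i$ has a claim $v_i\ge0$ to coins that it owns only if its camp's branch prevails. The claims in each camp sum to $v$.
- Defender $i$ has a reputation cost $r_i\ge0$, and these sum to $r$. Attackers have $r_i=0$.
- Player $i$ has mined $x_i$ blocks on its camp's branch. Initially the attackers' branch is empty and the defenders' branch has $e$ blocks. Of these, $h\le e$ belong to defenders and the rest to passive miners. A bystander miner is a defender with $v_i=0$ and $x_i>0$.
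- After $t$ reorgs, the price is $\phi_t$ times its initial value.

Attackers move in odd rounds and defenders in even rounds, starting with round 1. In round $t$, the members of the moving camp act in a fixed order and see all earlier actions. Each buys $m\in\{0,\eta,2\eta,\dots\}$ blocks of work at $c_t$ dollars per block, where $\eta>0$ is the unit of work. If their branch is then strictly longer than the other, a reorg occurs and round $t+1$ begins. Otherwise the game ends and the other branch prevails.

If the game ends after $t$ reorgs, a member $i$ of the prevailing camp receives
$$\phi_t(v_i+px_i)+r_i,$$
and the other camp receives nothing. Avoiding the reputation cost is thus written as part of the prize. Everyone pays for the work they bought, and infinite play brings no prize.

We assume that $1=\phi_0\ge\phi_1\ge\dots\ge0$, that $c_t>\phi_tp$, and that $\sum_t\phi_t/c_t<\infty$. This covers both the linear and the geometric price paths of [12]. The friction in round $t$ is
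$$f_t=1-\phi_tp/c_t\in(0,1].$$
Our assumptions give $f_t\to1$ and $\prod_tf_t>0$.

An *equilibrium* is a subgame perfect equilibrium in which a player with several optimal purchases makes the smallest.

### 3.2 Equilibrium Analysis

A *position* consists of the round, the player to move, and the vector $(x_i)$. Payoffs at a position exclude sunk costs. If player $i$ buys $m$ blocks in round $t$ and its camp prevails at once, it gets
$$G_i(m)=\phi_t\big(v_i+p(x_i+m)\big)+r_i-c_tm.$$
This is strictly decreasing in $m$, with $G_i(0)\ge0$. The player's *cap* is the largest feasible $m>0$ with $G_i(m)>0$, or zero if there is none.

The *escalation path* from a position is the play in which everyone always buys their cap. The first camp that fails to overtake *loses* the path, and the other camp *wins* it.

**Lemma 3.1.**

(a) *A player who exceeds its cap gets at most zero, whatever follows. It gets at least zero by never buying again.*

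(b) *From any position, the plays in which nobody exceeds a cap have bounded length.*

(c) *A camp that wins the escalation path still wins it if its members start with more blocks.*

*Proof.* (a) If the camp prevails, it does so after $t'\ge t$ reorgs, at a price $\phi_{t'}\le\phi_t$. Each block bought in between costs more than $\phi_{t'}p$. The payoff is therefore at most $G_i(m)$. If the camp does not prevail, the payoff is at most $-c_tm$. Both bounds are nonpositive above the cap. A player who stops buying has no further costs.

(b) For an attacker, put $w=v_i+px_i$. Its cap is at most $\phi_tw/(c_tf_t)$, so round $t$ multiplies $w$ by at most $1/f_t$. Hence $w$ is bounded over all such plays. Since $\phi_t/c_t\to0$, all attackers' caps are zero from some fixed round on. A camp is never ahead at the start of its round, so the game then ends.

(c) A cap is nondecreasing in the player's own $x_i$ and does not depend on anyone else's. The camp's branch is therefore weakly longer at every step, and the other branch is unchanged. ∎

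**Theorem 3.2 (Escalation principle).** *The game has a unique equilibrium. If the attackers lose the escalation path from the initial position, nobody buys any work. If they win it, they carry out a reorg in round 1 and no defender responds.*

*Proof.* Let $\sigma$ be the following profile. The mover buys the least $m$, up to its cap, such that its camp wins the path from the resulting position. If there is no such $m$, it buys zero. A move that ends the game counts as a loss for the mover's camp. Call a position *winning* if the moving camp wins its path, and *losing* otherwise. By Lemma 3.1(c), a position is winning exactly when such an $m$ exists.

The *depth* of a position is the largest number of moves in a play from it that respects the caps. It is finite by Lemma 3.1(b). We show by induction on depth that every equilibrium agrees with $\sigma$ and has the following properties.

- (W) From a winning position, the moving camp completes a reorg in this round, and nobody buys in later rounds.
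- (L) From a losing position, no member of the moving camp buys again, and the other camp prevails.

By Lemma 3.1(a), the mover $i$ buys some $m$ within its cap. The resulting position is terminal or has smaller depth.

Suppose that $i$'s camp wins the path from there. If the round continues, apply (W). If a new round begins, apply (L) to the other camp. In either case the game ends after this round's reorg, and $i$ gets $G_i(m)$.

Suppose instead that $i$'s camp loses the path from there. Then the game has ended, or (L) applies to $i$'s camp, or (W) applies to the other camp. In each case $i$'s camp buys nothing more and does not prevail, so $i$ gets $-c_tm$.

Now $G_i$ is decreasing, $G_i(0)\ge0$, and $G_i(m)>0$ for positive $m$ within the cap. So the smallest optimal purchase is the one prescribed by $\sigma$, and (W) and (L) follow.

The same calculation shows that no single deviation from $\sigma$ is profitable. A deviation that exceeds a cap is weakly improved by stopping for good at that point. The remaining deviations produce plays of bounded length, so the one-deviation principle shows that $\sigma$ is an equilibrium. ∎

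### 3.3 Safety Conditions

Call $v$ *safe* if, for all small enough $\eta$, nobody buys work in equilibrium. Call it *unsafe* if, for all small enough $\eta$, the attackers carry out a reorg. The *safe size* is $v^*$ if every $v<v^*$ is safe and every $v>v^*$ is unsafe.

Put $V=v/p$, and call $z_i=x_i+v_i/p$ the *holdings* of player $i$. Apart from a rounding error of at most $\eta$, buying the cap in round $t$ maps
$$z_i\mapsto (z_i+r_i/c_t)/f_t.$$
This map is linear in $(z_i,r_i)$, so only each camp's totals matter. Define
$$P_j=\prod_{i=1}^j\frac1{f_{2i-1}},\qquad Q_j=\prod_{i=1}^j\frac1{f_{2i}},\qquad \Lambda_j=\frac{P_j}{Q_j},\qquad R_j=\sum_{i=1}^j\frac{r}{c_{2i}Q_{i-1}},$$
$$A_j=VP_j,\qquad D_j=(e-h)+Q_j(V+h+R_j).$$
Fix $j$ and let $\eta\to0$. After $j$ turns on the escalation path, the attackers' branch has length tending to $A_j-V$, and the defenders' branch has length tending to $D_j-V$.

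**Lemma 3.3.**

(a) *If $A_1<D_0$, or if $\inf_{j\ge1}D_j/A_j>1$, then $v$ is safe.*

(b) *If for some $j\ge1$ we have $D_j<A_j$, and $A_i>D_{i-1}$ for all $1\le i\le j$, then $v$ is unsafe.*

(c) *If $h=e$ and $f_t$ is nondecreasing, the second condition in (b) follows from the first.*

*Proof.* (a) In the first case the attackers fail at once. In the second, $f_t\to1$ gives $A_{j+1}=A_j/f_{2j+1}<D_j$ for some $j$. For small $\eta$, the defenders do not fail in their first $j$ turns, and the attackers fail by turn $j+1$. Apply Theorem 3.2.

(b) For small $\eta$, the attackers do not fail in their first $j$ turns, and the defenders fail by turn $j$.

(c) Here $D_i\ge D_{i-1}/f_{2i}$. If $A_i\le D_{i-1}$, then $A_{i+1}=A_i/f_{2i+1}\le D_{i-1}/f_{2i}\le D_i$. Iterating gives $A_j\le D_{j-1}\le D_j$, a contradiction. ∎

**Theorem 3.4 (Exact safety condition).** *Let $f_t$ be nondecreasing and let $h=e$. However the claims, blocks and reputation costs are divided within the camps, the safe size is*
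$$v^*=\inf_{j:\ \Lambda_j>1}\ \frac{p\,(e+R_j)}{\Lambda_j-1}. \tag{2}$$
*For $r=0$, this is*
$$v^*=\frac{ep}{\Lambda-1},\qquad\text{where}\quad \Lambda=\frac{f_2}{f_1}\cdot\frac{f_4}{f_3}\cdot\frac{f_6}{f_5}\cdots$$
*If $h<e$, every $v$ above (2) is still unsafe.*

*Proof.* Monotonicity of $f_t$ gives $1\le\Lambda_1\le\Lambda_2\le\dots\le1/f_1$. For $h=e$,
$$\frac{D_j}{A_j}=\frac{V+e+R_j}{V\Lambda_j}.$$
If $v>v^*$, this is below 1 for some $j$, and Lemma 3.3(b) and (c) apply. Lowering $h$ does not raise any $D_i$, so the inequalities in (b) also hold for $h<e$.

If $v<v^*$, choose $V'$ with $V<V'<v^*/p$. Then $(V'+e+R_j)/V'\ge\Lambda_j$ for every $j$. Hence $D_j/A_j\ge1+ef_1(1/V-1/V')$, and Lemma 3.3(a) applies. ∎

We call $\Lambda$ the attackers' *leverage*. With $h=e$ and $r=0$, they overturn a branch whose holdings are up to $\Lambda$ times their own. Without retaliation, (1) gives leverage $1/f$. Our main result evaluates the leverage when both camps rent at the same price.

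**Theorem 3.5 (Square-root law).** *Let $c_t=(1+\kappa)p$ for all $t$, and let $\phi_t$ be convex with $\phi_1=1-\Delta$, so that $f_1=f$.*

(a) *The leverage satisfies*
$$\frac1{\sqrt f}\ \le\ \Lambda\ \le\ \frac{\sqrt{f_2}}{f}\ \le\ \sqrt{\frac2f}.$$

(b) *If $h=e$ and $f\le1/8$, then for every $r\ge0$,*
$$\tfrac12\sqrt f\,(ep+r)\ \le\ v^*\ \le\ 6\sqrt f\,(ep+r).$$

(c) *Fix $\kappa>0$, $p$, $e$, $h$, $r$ and $v$. Put $f_0=\kappa/(1+\kappa)$ and*
$$\bar v=\max\left\{\frac{f_0}{1-f_0}\,ep,\ \ \frac{\sqrt{f_0}}{1-\sqrt{f_0}}\,(hp+r)\right\}.$$
*For every convex path with $\Delta$ small enough, $v$ is safe if $v<\bar v$ and unsafe if $v>\bar v$.*

*Proof.* (a) The sequence $f_t=1-\phi_t/(1+\kappa)$ is nondecreasing and concave. So the ratios $f_{t+1}/f_t$ are nonincreasing for $t\ge1$. Comparing each factor of $\Lambda_j$ with the next ratio gives
$$\Lambda_j^2\ge\prod_{i=1}^j\frac{f_{2i}}{f_{2i-1}}\cdot\frac{f_{2i+1}}{f_{2i}}=\frac{f_{2j+1}}{f}. \tag{3}$$
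Letting $j\to\infty$ gives the lower bound. Comparing each factor after the first with the preceding ratio gives $\Lambda^2\le(f_2/f)^2/f_2$. Concavity also gives $f_2\le2f$.

(b) Write $c=(1+\kappa)p$. For $\tau\in(f,1)$, let $j(\tau)$ be the least $j$ with $f_{2j+1}\ge\tau$. At $j=j(\tau)$, we have $f_{2i}<\tau$ for $i<j$. With (3), this gives
$$\Lambda_j\ge\sqrt{\tau/f},\qquad R_j\le\frac rc\sum_{i\ge0}\prod_{k=1}^i\min\{f_{2k},\tau\}\le\frac{r}{c(1-\tau)}. \tag{4}$$
Take $\tau=1/2$ in (2). Since $1/\sqrt{2f}\ge2$,
$$v^*\le\frac{ep+2r}{1/\sqrt{2f}-1}\le2\sqrt{2f}\,(ep+2r)\le6\sqrt f\,(ep+r).$$
For the lower bound, every $j\ge1$ has $pR_j\ge rp/c\ge(1-f)r\ge7r/8$ and $\Lambda_j\le\sqrt{2/f}$. So $v^*\ge\frac78\sqrt{f/2}\,(ep+r)$.

(c) Put $K=1/f_0$ and $\rho=r/p$. Convexity gives $1-\phi_t\le t\Delta$. As $\Delta\to0$, each $f_t$ therefore tends to $f_0$, uniformly over paths. For fixed $j$,
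$$P_j\to K^j,\qquad Q_j\to K^j,\qquad R_j\to\rho(1-f_0^j).$$
By (a), $\Lambda\to\sqrt K$.

Suppose $v<\bar v$. Then $KV<V+e$ or $\sqrt K\,V<V+h+\rho$. In the first case $A_1<D_0$. In the second, choose $J$ with $\sqrt K\,V<V+h+\rho(1-f_0^J)$, and use
$$\frac{D_j}{A_j}\ge\frac{V+h+R_j}{V\Lambda_j}.$$
For each $1\le j\le J$, the right side has a limit above 1, because $h+\rho>0$. For $j>J$, it is at least $(V+h+R_J)/(V\Lambda)$, whose limit is also above 1. In both cases Lemma 3.3(a) applies.

Suppose $v>\bar v$, so that $KV>V+e$ and $\sqrt K\,V>V+h+\rho$. Choose $\varepsilon>0$ and $\tau\in(f_0,1)$ with $\sqrt{\tau K}\,V>V+h+\rho+\varepsilon$. Choose $J$ with $\varepsilon K^J>e-h$. Let
$$D_i'=Q_i(V+h+\varepsilon+R_i)$$
be the sequence for a branch of $h+\varepsilon$ blocks, none of them passive. For small $\Delta$, we have $D_i\le D_i'$ for all $i\ge J$.

Take $j=j(\tau)$, which tends to infinity as $\Delta\to0$. By dominated convergence in (4), $\limsup R_j\le\rho$, while $\liminf\Lambda_j\ge\sqrt{\tau K}$. So for small $\Delta$ we have $D_j\le D_j'<A_j$. Lemma 3.3(c), applied to $D'$, gives $A_i>D'_{i-1}\ge D_{i-1}$ for $J<i\le j$. For $i\le J$,
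$$A_i-D_{i-1}\ \to\ K^{i-1}(KV-V-h-\rho)+\rho-(e-h)\ \ge\ KV-V-e\ >\ 0.$$
Lemma 3.3(b) now applies. ∎

As an example, take $\kappa=0$, $h=e$ and $\phi_t=\max\{1-\gamma t,0\}$, with $1/\gamma=2n$ an even integer. The leverage is Wallis's product,
$$\Lambda=\frac21\cdot\frac43\cdots\frac{2n}{2n-1}\sim\sqrt{\frac{\pi}{2\gamma}}.$$
Moroz et al. illustrate their result with $\gamma=0.1$ and $v=10{,}000$, where $r>1000$ suffices. Here, with $ep=1000$, we have $\Lambda_5=256/63$ and $pR_5=1.3664\,r$. By (2), the payment is unsafe for every $r\le21{,}688$, even with all orphaned miners defending.

The next corollary makes the informal argument of the introduction exact. It does not need convexity.

**Corollary 3.6 (Consecutive attacks).** *Let $f_t$ be nondecreasing, $h=e$ and $r=0$. The leverage $\Lambda'$ of the first counterattack satisfies $\Lambda\Lambda'=1/f_1$. If there is one attacker and $v>v^*$, then as $\eta\to0$ its holdings after the attack tend to $\Lambda'(V+e)$, and its profit tends to $c_1\big(V-(V+e)/\Lambda\big)$.*

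*Proof.* Suppose the first reorg leaves the attackers with holdings $Z$. This is an initial position with the roles exchanged and frictions $f_2,f_3,\dots$. By the proof of Theorem 3.4, the defenders win it if $Z<\Lambda'(V+e)$ and lose it if $Z>\Lambda'(V+e)$, where $\Lambda'=\prod_{i\ge1}f_{2i+1}/f_{2i}$. The product $\Lambda\Lambda'$ telescopes to $1/f_1$. A single attacker buys the least winning amount, and its profit is $c_1(V-f_1Z)$. ∎

### 3.4 Modeling Assumptions

**Attacks eventually become worthless.** As in [12], this assumption ends the game. We make no claim when the price has a positive floor and costs stay bounded.

**Capital is unlimited.** At most one reorg occurs in equilibrium, but the threats behind it are large. In the example above, the attacker's holdings on the escalation path reach about one million dollars at the pre-attack price. Binding capital constraints would change the formulas.

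**Information is complete and moves are sequential.** This is what lets the defenders pool their stakes. We also take mining to be deterministic, allow only two branches, and exclude hidden reserves of blocks and outside positions in the coin.

**Passive miners stand aside.** This is easy to relax. Suppose they keep extending the leading branch while a camp mines at $\beta>1$ times their rate. Each block bought then moves the gap between the branches by $1-1/\beta$. The only change is that $e$ becomes $e\beta/(\beta-1)$, with $h$ unchanged.

## 4 Random Price Declines

The product $\Lambda$ pairs odd rounds with even rounds, so one might suspect that it depends on a predictable price. We now show that the law survives random declines.

Consider one attacker and one defender, both risk neutral, with $h=e$, $r=0$, and cost $c=(1+\kappa)p$ for some $\kappa>0$. Each reorg multiplies the price by $\exp(-\delta\xi)$, where $\delta>0$. The values of $\xi$ are independent and identically distributed, and each is revealed right after its reorg. They lie in a finite subset of $[1,M]$, with $\Pr(\xi=1)=q>0$.

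Let the state $s$ be the total decline in log price. Write
$$f(s)=1-\frac{\exp(-s)}{1+\kappa},\qquad g(s)=\mathbb E\,f(s+\delta\xi),\qquad f_0=\frac{\kappa}{1+\kappa}.$$

**Theorem 4.1 (Square-root law with random prices).** *Suppose that $\delta$ is small enough that*
$$\frac{q\exp(-M\delta)}{1+M}>\frac{M\delta}{f_0}. \tag{5}$$
*Then the equilibrium is unique, and the safe size is $ep/(\tilde\Lambda-1)$, where*
$$\tilde\Lambda=\prod_{k\ge0}\frac{g((2k+1)\delta)}{g(2k\delta)}.$$
*As $\delta\to0$, the safe size tends to $ep\sqrt{f_0}/(1-\sqrt{f_0})$.*

*Proof.* Compute caps at the highest price that the next reorg can leave. Lemma 3.1(a) and (b) then hold, and induction on depth gives a unique equilibrium as before.

Measure payoffs in units of $c$. Let the mover have holdings $X$ and its opponent $Y$, so that $X\le Y$ and $Y\ge V$. A reorg raises $X$ to some $Z>Y$ at cost $Z-X$. If it leads to state $s'$, the mover's subsequent payoff is at most $(1-f(s'))Z$, with equality if the opponent gives up.

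*Step 1: thresholds.* The function $H=\log g$ is increasing and concave, and tends to zero. For $b\in\{1,M\}$, put $s_k=s+k(1+b)\delta$ and define
$$\log U_b(s)=\sum_{k\ge0}\big[H(s_k)-H(s_k+\delta)\big],\qquad \log L_b(s)=\sum_{k\ge0}\big[H(s_k)-H(s_k+b\delta)\big].$$
These functions are continuous, nondecreasing and at most 1. Telescoping gives
$$U_b(s)\,L_b(s+\delta)=g(s)=L_b(s)\,U_b(s+b\delta), \tag{6}$$
so both are at least $g(s)$. Write $\theta=U_1=L_1$.

We prove the following claim, first for $b=M$ and then for $b=1$. For every $\lambda>1$ and all small enough $\eta$, at every position:

- (i) if $X>\lambda U_b(s)Y$, the mover carries out a reorg;
- (ii) every reorg gives the mover at most $X-L_b(s)Y/\lambda$.

By (ii), the mover's equilibrium payoff is at most $\max\{0,X-L_b(s)Y/\lambda\}$, and it buys nothing if $X<L_b(s)Y/\lambda$.

*Step 2: induction on the state.* Choose $\bar s$ with $g(\bar s)\ge1/\sqrt\lambda$. For $s\ge\bar s$, the claim holds with constant $\sqrt\lambda$: part (i) is vacuous, and a reorg gives at most $X-g(s)Y$.

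Suppose the claim holds with constant $\mu>1$ at all states from $s+\delta$ on. We show that it holds at $s$ with constant $\mu(1+\eta/V)$. At most $\lceil\bar s/\delta\rceil$ such steps are needed, so for small $\eta$ the constant stays below $\lambda$.

For (i), let the mover choose the least feasible $Z>\mu Y/L_b(s+\delta)$. The opponent then gives up in every state. By (6), the mover gets
$$X-g(s)Z\ \ge\ X-\mu(1+\eta/V)\,U_b(s)Y\ >\ 0.$$
Without a reorg it gets at most zero.

For (ii), fix $Z>Y$. The opponent responds with a reorg whenever $Y>\mu U_b(s+\delta\xi)Z$. Its holdings then exceed $Z$, so the mover's subsequent payoff is at most $Z(1-L_b(s)/\mu)$.

- If $Z\ge Y/(\mu U_b(s+b\delta))$, the mover gets at most $X-g(s)Z$. By (6), this is at most $X-L_b(s)Y/\mu$.
- If $Z<Y/(\mu U_b(s+M\delta))$, the opponent surely responds. The mover gets at most $X-L_b(s)Z/\mu\le X-L_b(s)Y/\mu$.

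These cases prove the claim for $b=M$.

*Step 3: the remaining case for $b=1$.* Suppose that
$$\frac{Y}{\mu\,\theta(s+M\delta)}\le Z<\frac{Y}{\mu\,\theta(s+\delta)}.$$
The opponent responds when $\xi=1$. Apply the claim for $b=M$ with a constant $\nu>1$. On this event, the mover's subsequent payoff is at most $Z(1-L_M(s)/\nu)$, in place of $Z(1-f(s+\delta))$. Since $f(s+\delta)\le g(s)$, the mover gets at most
$$X-Zg(s)\left[1+q\left(\frac{L_M(s)}{\nu g(s)}-1\right)\right].$$
By (6), this is at most $X-\theta(s)Y/\mu$ if the bracket is at least $\theta(s+M\delta)/\theta(s+\delta)$. By continuity on $[0,\bar s]$, a suitable $\nu$ exists if the strict inequality holds at $\nu=1$.

Put $u=1-g(s)$, so that $1-g(s+M\delta)=u\exp(-M\delta)$. Concavity of $H$ gives $-\log U_M\ge-H/(1+M)$. Hence
$$\frac{L_M(s)}{g(s)}-1=\frac1{U_M(s+M\delta)}-1\ \ge\ \frac{-H(s+M\delta)}{1+M}\ \ge\ \frac{u\exp(-M\delta)}{1+M}.$$
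On the other hand, (6) and the monotonicity of $\theta$ give
$$\frac{\theta(s+M\delta)}{\theta(s+\delta)}\le\frac{\theta(s+M\delta)}{\theta(s)}\le\frac{g(s+M\delta)}{g(s)}\le1+\frac{uM\delta}{f_0}.$$
Condition (5) now gives the strict inequality.

*Step 4: the initial position.* Apply the claim for $b=1$ with $s=0$, $X=V$ and $Y=V+e$. The payment is unsafe if $V>\theta(0)(V+e)$ and safe if $V<\theta(0)(V+e)$. By definition, $\tilde\Lambda=1/\theta(0)$. The argument for Theorem 3.5(a) places $\tilde\Lambda$ between $1/\sqrt{g(0)}$ and $\sqrt{g(\delta)}/g(0)$. Both tend to $1/\sqrt{f_0}$. ∎

## 5 Discussion

**Retaliation adds the geometric mean of the net and gross costs.** Take $h=e$ and $r=0$ in Theorem 3.5(c). Write $C_{\rm net}=\kappa ep$ and $C_{\rm gross}=(1+\kappa)ep$. Then
$$\bar v=C_{\rm net}+\sqrt{C_{\rm net}\,C_{\rm gross}}.$$
With a rental premium of 1%, this is about eleven times the safe size without retaliation. It is never as much as twice the gross cost of the attack. The gain comes from the orphaned miners: with $h=0$ and $r=0$, the threshold is just $C_{\rm net}$.

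**Block rewards are what weaken the threat.** Our game differs from that of [12] both in its accounting and in letting players choose the length of a branch. The next result shows that free choice of length alone does not change their conclusion.

**Proposition 5.1 (No block rewards).** *Let $p=0$, $c_t=c$ and $\phi_t=\max\{1-\gamma t,0\}$, with $1/\gamma=2n$ an even integer. The safe size is $r/\gamma+2ce$.*

*Proof.* Lemma 3.1 and Theorem 3.2 do not use $p>0$. As $\eta\to0$, the branch lengths on the escalation path tend to
$$a_j=\frac vc\sum_{i\le j}\phi_{2i-1},\qquad d_j=e+\frac1c\sum_{i\le j}(\phi_{2i}v+r).$$
For $j\le n$, we have $c(a_j-d_j)=j(\gamma v-r)-ce$. If $v<r/\gamma+2ce$, this is negative for all $j\le n$, and the attackers' caps vanish in round $2n+1$. If $v>r/\gamma+2ce$, it is positive at $j=n$. The attackers do not fail earlier, because for $0\le j<n$,
$$c(a_{j+1}-d_j)=\big(1-(j+1)\gamma\big)v-jr-ce\ \ge\ \frac v2-\frac r{2\gamma}-ce\ >\ 0.\qquad∎$$

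**Cheaper hashrate matters more than reputation.** A reputation cost adds to the defenders' holdings, whereas a cost advantage multiplies them in every round. The square root is the midpoint of a range of exponents determined by relative costs.

**Proposition 5.2 (Cost advantage).** *Let $\phi_t=(1-\Delta)^t$. Attackers pay $c=(1+\kappa)p$ per block, and defenders pay $(1-\Delta)^\alpha c>\phi_2p$.*

(a) *If $\alpha\ge1$, every $v$ is safe, for all $h$ and $r$.*

(b) *If $-1\le\alpha<1$, $\kappa>0$, $h=e$ and $r=0$, then as $\Delta\to0$,*
$$v^*\to\frac{ep}{f_0^{-(1-\alpha)/2}-1}.$$

*Proof.* Let $F(t)=\log\big(1-(1-\Delta)^t/(1+\kappa)\big)$. Then $\log f_{2i-1}=F(2i-1)$ and $\log f_{2i}=F(2i-\alpha)$.

(a) Here $Q_j\ge P_j$, so $D_j\ge A_j+e$. Since $A_j$ is bounded, Lemma 3.3(a) applies.

(b) The sequence $f_t$ is nondecreasing, so Theorem 3.4 applies with
$$\log\Lambda=\sum_{i\ge1}\big[F(2i-\alpha)-F(2i-1)\big].$$
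For small $\Delta$, the function $F$ is increasing and concave on $[-1,\infty)$. The interval $[2i-1,2i-\alpha]$ has length $1-\alpha$. It is the left part of $[2i-1,2i+1]$ and the right part of $[2i-2-\alpha,2i-\alpha]$. Summing over $i$ gives
$$-\tfrac{1-\alpha}{2}F(1)\ \le\ \log\Lambda\ \le\ -\tfrac{1-\alpha}{2}F(-\alpha).$$
Both sides tend to $\frac{1-\alpha}2\log(1/f_0)$. ∎

At $\alpha=-1$ retaliation adds nothing to (1), at $\alpha=0$ it yields the square root, and at $\alpha=1$ it removes the limit. The square-root law thus describes the setting of [12], in which both sides rent from the same market.

## 6 Conclusion

We have solved the retaliation game with block rewards at stake, under complete information and sequential moves. Victims and bystander miners pool their stakes perfectly. Even so, when everyone rents at the same price and the coin declines along a convex path, the safe size stays linear in the orphaned rewards and the reputation cost. Retaliation improves the coefficient from about $f$ to about $\sqrt f$ when $f$ is small.

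Three questions remain open. The first is how much of the pooled defense survives when stakes are private information. The second is the threshold when attackers hold short positions, so that even a losing reorg can pay. The third is whether a protocol can give the honest branch the cost advantage of Proposition 5.2 without relying on which branch was seen first.
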